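# Accuracy through conformity: optimal scoring with endogenous behavior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penn (2025) showed that when a binary behavior responds to its classifier, the most accurate classifier can violate score monotonicity. I determine the size of this conflict when behavior is a real number, observed with Gaussian noise of variance $\sigma^2$, and each unit of score is worth $r$ to individuals with private convex costs. As $r$ grows, the least mean squared error over all scoring rules is asymptotic to $\sqrt{2V}\,\sigma^2/r$. Over increasing rules it is asymptotic to $W^+\sigma^2/(4\log r)$. The constants are explicit, and both estimates are uniform as the noise shrinks. A monotone rule therefore needs exponentially higher stakes to reach the same accuracy. The optimal rule is asymptotically an inverted parabola. It says nothing about the individual, and is accurate because it drives everyone to the behavior at which marginal costs are least dispersed.

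## 1 Introduction

A score that predicts a person's conduct also gives that person a reason to change it. An algorithm judged on accuracy can therefore improve in two ways: by reading its data better, or by making people easier to predict.

The first models of responsive data held labels fixed (Hardt et al. 2016). Performative prediction (Perdomo et al. 2020) and outcome performativity (Kim and Perdomo 2023) let the label move too. With two behaviors, Jung et al. (2020) showed that a threshold rule maximizes compliance. Penn (2025) showed that accuracy may instead call for a *negative* threshold, which rewards the people least likely to have complied. Penn and Patty (2026) generalized this: with $N$ behaviors and signal densities forming a Chebyshev system, some optimal binary rule has at most $N-1$ cuts.

Penn concludes that accuracy is in conflict with *score monotonicity*, the principle that better evidence should never earn a worse result. These papers leave the size of the conflict open. In their two-behavior examples, the negative threshold gains one or two percentage points. One might hope that monotonicity is always cheap, or that better data make it so.

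I show that both hopes fail when behavior comes in degrees. At high stakes every near-optimal rule is non-monotone, and it beats all monotone rules, increasing or decreasing, by a factor of order $r/\log r$. The reason is that a peaked score pushes low types up and high types down. A monotone score pushes everyone the same way, and people who differ in responsiveness travel different distances.

Tsoy et al. (2025) and Oesterheld et al. (2023) study the related incentive to push outcome probabilities toward extremes, and Russell (2019) raises the concern informally. Frankel and Kartik (2022), Ball (2025) and Shavit et al. (2020) study continuous actions with linear rules. My costs include the quadratic family of Frankel and Kartik, but their designer estimates an exogenous trait, while mine estimates the chosen behavior with an arbitrary rule.

The proofs borrow two classical ideas: the variance bound of Bhattacharyya (1946) and the rare, large penalties of Mirrlees (1999). The gain from concentrating a state so that it can be estimated also appears in Witsenhausen (1968), where the two parties share an objective.

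**Contributions**

1. I find the least error over all rules and over monotone rules, with sharp constants at high stakes. When natural behavior has a bounded density, I find its order at all stakes.
2. I show that all asymptotically optimal rules have the same shape, and identify the behavior they impose.
3. I show that an exactly calibrated two-cut rule outperforms every Bayes predictor by an unbounded factor, and that the gap between monotone and optimal rules extends beyond Gaussian noise.

### The model and main result

An individual has a private type $\gamma$ with distribution $H$. She chooses a behavior $\beta\in\mathbf R$ at cost $C(\beta,\gamma)$. An algorithm $D$ observes $x=\beta+\sigma Z$, where $Z$ is an independent standard normal with density $\varphi$ and CDF $\Phi$, and $0<\sigma\le1$.

A *rule* is a measurable $\delta:\mathbf R\to\mathbf R$ with $E|\delta(\beta+\sigma Z)|<\infty$ for every $\beta$. The timing is:

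1. $D$, knowing $H$, $C$ and $\sigma$, commits to $\delta$.
2. The individual, knowing $\gamma$ and $\delta$, chooses $\beta$.
3. The signal is drawn, and she receives the score $\delta(x)$.

**Payoff to individual**

Let $S(\beta)=E\,\delta(\beta+\sigma Z)$. The individual maximizes $rS(\beta)-C(\beta,\gamma)$, where $r>0$ measures the *stakes*. Write $c=\partial C/\partial\beta$ for marginal cost. I make two assumptions.

**(A1) Convex costs.** For constants $0<k_-\le k_+$, every difference quotient of $c(\cdot,\gamma)$ lies in $[k_-,k_+]$. The *natural behavior* $\theta_\gamma$, defined by $c(\theta_\gamma,\gamma)=0$, lies in a bounded interval $[-\Theta,\Theta]$.

**(A2) Heterogeneity.** For some $v>0$, $\operatorname{Var}c(a,\gamma)\ge v(1+a^2)$ for all $a\in\mathbf R$.

For quadratic costs $k(\beta-\theta)^2/2$ satisfying (A1), assumption (A2) says that $(k,k\theta)$ has a nonsingular covariance matrix. This holds, for instance, if $k$ and $\theta$ are independent and nonconstant.

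**Payoff to algorithm**

$D$ minimizes the *error* $E(\delta(x)-\beta_\gamma)^2$, where $\beta_\gamma$ is a measurable selection of best responses. For binary behaviors and decisions, this would be the misclassification probability. Randomized scores do not help, since replacing a score by its mean given $x$ preserves incentives and cannot raise the error.

Let $L^*$ be the infimum of the error over all rules and selections. Let $L^+$ and $L^-$ be the infima over nondecreasing and nonincreasing rules. The posterior of $\beta$ rises with $x$, so nondecreasing rules are the score-monotone ones. Nonincreasing rules generalize negative thresholds.

Let $\underline\theta$ and $\bar\theta$ be the essential infimum and supremum of $\theta_\gamma$, and define

$$V=\min_a\operatorname{Var}c(a,\gamma),\qquad W^+=\inf_{a>\bar\theta}\operatorname{Var}\log c(a,\gamma),\qquad W^-=\inf_{a<\underline\theta}\operatorname{Var}\log|c(a,\gamma)|.$$

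By (A2) and continuity, $V$ is attained and positive. Since $|c(a,\gamma)|\le k_+(|a|+\Theta)$, assumption (A2) also gives $W^\pm\ge v/(k_+^2(1+\Theta^2))>0$.

Below, $K$ denotes constants independent of $r$, $\sigma$ and $\delta$. Define the normalized bias and local error

$$B(\beta)=\frac{S(\beta)-\beta}{\sigma},\qquad \ell(\beta)=\frac{E(\delta(\beta+\sigma Z)-\beta)^2}{\sigma^2}.$$

The error of $\delta$ is $\sigma^2\Lambda$, where $\Lambda=E\,\ell(\beta_\gamma)$.

**Observation 1.** *$S$ is smooth, and best responses satisfy*

$$rS'(\beta_\gamma)=c(\beta_\gamma,\gamma),\qquad rS''(\beta_\gamma)\le k_+. \tag{1}$$

*If $\ell(\beta)<\infty$, then for some $\rho(\beta)\ge0$,*

$$\ell(\beta)=B(\beta)^2+S'(\beta)^2+\tfrac12(\sigma S''(\beta))^2+\rho(\beta), \tag{2}$$

$$\sigma^{j-1}|S^{(j)}(\beta')|\le K\sqrt{\ell(\beta)}\quad\text{for }|\beta'-\beta|\le\sigma,\ j=1,2,3. \tag{3}$$

*Proof.* Put $q(z)=(\delta(\beta+\sigma z)-\beta)/\sigma$. Then

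$$S(\beta+\sigma u)=\beta+\sigma\int q(z)\varphi(z-u)\,dz,$$

which may be differentiated under the integral. The first- and second-order conditions give (1). The numbers $B$, $S'$ and $\sigma S''/\sqrt2$ are the coefficients of $q$ on the orthonormal functions $1$, $z$ and $(z^2-1)/\sqrt2$ in $L^2(\varphi)$. This gives (2). Cauchy–Schwarz gives (3), because $\int(\partial_u^j\varphi(z-u))^2/\varphi(z)\,dz$ is bounded for $|u|\le1$. $\Box$

**Theorem 2.** *Assume (A1) and (A2).*

*(i) As $r\to\infty$, uniformly in $\sigma\in(0,1]$,*

$$\boxed{\,L^*=\big(\sqrt{2V}+o(1)\big)\frac{\sigma^2}{r},\qquad L^\pm=\big(W^\pm+o(1)\big)\frac{\sigma^2}{4\log r}.\,}$$

*(ii) If $\theta_\gamma$ has a bounded density, then for all $r>0$ and $\sigma\in(0,1]$,*

$$L^*\asymp\frac{\sigma^2}{1+r},\qquad L^+\asymp\frac{\sigma^2}{\log(2+r)},$$

*with constants depending only on $C$ and $H$.*

Thus error $\epsilon\sigma^2$ requires stakes of order $1/\epsilon$ in general, and stakes exponential in $1/\epsilon$ under monotonicity. Averaging more observations of the individual only reduces $\sigma$, so it does not close the gap.

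*Proof.* **Step 1** shows that any accurate rule makes almost everyone behave alike. **Steps 2 and 3** prove the lower bounds in (i), and **Step 4** attains them. **Step 5** treats bounded stakes.

**Step 1: Accuracy forces conformity.** Suppose two types choose $\beta$ and $\beta'$, with $\ell(\beta),\ell(\beta')\le\varepsilon^2$. By (1) and (2), their marginal costs at these choices are at most $r\varepsilon$ in absolute value. Hence $|\beta|,|\beta'|\le\Theta+r\varepsilon/k_-$.

Between $\beta$ and $\beta'$, the marginal cost of either type is then at most $k_+(2\Theta+r\varepsilon/k_-)$ in absolute value. Neither type prefers the other's choice, so

$$|S(\beta')-S(\beta)|\le K(\varepsilon+1/r)\,|\beta'-\beta|. \tag{4}$$

Now take any sequence of triples $(r,\sigma,\delta)$ with $r\to\infty$ and $\Lambda\to0$. I suppress the index. Since $\sigma$ may vary along the sequence, the resulting bounds are uniform in $\sigma$.

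Choose $\varepsilon\to0$ with $\Lambda/\varepsilon^2\to0$, and let $G=\{\gamma:\ell(\beta_\gamma)\le\varepsilon^2\}$. Markov's inequality gives $\Pr(G)\to1$. Pick a type $\gamma_0$ whose behavior $b$ has $\ell(b)\le\Lambda$. Eventually $\gamma_0\in G$. Set

$$u_\gamma=(\beta_\gamma-b)/\sigma,\qquad y=rS'(b)=c(b,\gamma_0).$$

All $o(1)$ terms below are uniform over types in $G$. By (4), for $\gamma,\gamma'\in G$,

$$B(\beta_\gamma)-B(\beta_{\gamma'})=-(1+o(1))(u_\gamma-u_{\gamma'}). \tag{5}$$

Since $|B|\le\varepsilon$ at these behaviors, eventually $|u_\gamma|\le3\varepsilon$ on $G$.

Both $|c(b,\gamma)|$ and $|y|$ are at most $K(1+|b|)$. So (A2) and $\Pr(G)\to1$ give

$$E\big[(c(b,\gamma)-y)^2;\,G\big]\ge(v-o(1))(1+b^2). \tag{6}$$

**Step 2: The lower bound for all rules.** We may assume that $r\Lambda$ is bounded, and we may pass to subsequences. By (2), we can arrange that

$$\sqrt r\,B(b)\to s,\qquad -\sqrt r\,\sigma S''(b)\to t.$$

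The second-order condition in (1) gives $t\ge0$.

By (3) with $j=3$, the function $\sigma S''$ varies by $O(\varepsilon\sqrt\Lambda)=o(r^{-1/2})$ within distance $3\varepsilon\sigma$ of $b$. So $\sqrt r\,\sigma S''=-t+o(1)$ on that interval.

Put $U_\gamma=\sqrt r\,u_\gamma$. Integrate $S''$ from $b$ to $\beta_\gamma$, and use (1) together with $c(\beta_\gamma,\gamma)=c(b,\gamma)+O(|u_\gamma|)$. This gives

$$c(b,\gamma)-y=-(t+o(1))\,U_\gamma\qquad\text{on }G. \tag{7}$$

By (5),

$$\sqrt r\,B(\beta_\gamma)=s+o(1)-(1+o(1))U_\gamma\qquad\text{on }G.$$

Since $rE\,B(\beta_\gamma)^2\le r\Lambda$ is bounded, so is $E[U_\gamma^2;G]$. Then (6) and (7) show that $b$ is bounded and $t>0$.

Pass to a subsequence with $b\to a$ and $y\to y_0$. By (7), $U_\gamma=-(c(a,\gamma)-y_0)/t+o(1)$ on $G$. Substituting in (2),

$$r\Lambda\ \ge\ E\Big(s+\frac{c(a,\gamma)-y_0}{t}\Big)^2+\frac{t^2}{2}+rE\big[S'(\beta_\gamma)^2+\rho(\beta_\gamma);\,G\big]-o(1). \tag{8}$$

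The first two terms sum to at least $V/t^2+t^2/2\ge\sqrt{2V}$, as required.

**Step 3: The lower bound for monotone rules.** The key fact is that an accurate monotone rule cannot change its incentives quickly. Let $z_r=2\sqrt{\log r}+1$. I claim there are numbers $\xi_r\to0$, depending only on $r$, with the following property. If $\delta$ is monotone and $\ell(\beta)\le1$, then for all $u$,

$$r|S'(\beta+\sigma u)|\ \ge\ e^{-z_r|u|-u^2/2}\,\big(r|S'(\beta)|-\xi_r\big). \tag{9}$$

To prove this, take $q$ as in Observation 1, and let $\mu=|dq|$ be its Stieltjes measure. Because $q$ is monotone, integration by parts gives

$$|S'(\beta+\sigma u)|=\int\varphi(z-u)\,\mu(dz).$$

Here and below, boundary terms vanish along suitable sequences by integrability. For $|z|\le z_r$ we have $\varphi(z-u)\ge e^{-z_r|u|-u^2/2}\varphi(z)$. It therefore suffices to show that $\int_{|z|>z_r}\varphi\,d\mu=o(1/r)$.

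Let $\omega=\min\{\varphi,\,(2\varphi(z_r)-\varphi)_+\}$. This nonnegative function equals $\varphi$ for $|z|>z_r$. It also satisfies $|\omega'|\le|\varphi'|\,\mathbf 1\{\varphi\le2\varphi(z_r)\}$ almost everywhere. Integration by parts and Cauchy–Schwarz give

$$\int_{|z|>z_r}\varphi\,d\mu\le\int\omega\,d\mu=\Big|\int q\,\omega'\,dz\Big|\le\sqrt{\ell(\beta)}\Big(\int_{\varphi\le2\varphi(z_r)}z^2\varphi\,dz\Big)^{1/2}.$$

The last integral is $O(z_r\varphi(z_r))=o(r^{-2})$. This proves (9).

Now take a sequence of nondecreasing rules with $\Lambda\log r$ bounded, and apply Step 1. Write $c_\gamma=rS'(\beta_\gamma)\ge0$. On $G$ we have $c_\gamma=c(b,\gamma)+o(1)$ and $\beta_\gamma\ge\theta_\gamma$. It follows that $\liminf b\ge\bar\theta$. Pass to a subsequence with $b\to a\in[\bar\theta,\infty]$.

Draw $\gamma$ and $\gamma'$ independently, and put

$$X=z_r|u_\gamma-u_{\gamma'}|+\tfrac12(u_\gamma-u_{\gamma'})^2.$$

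By (9) and (5),

$$c_{\gamma'}\ge e^{-X}(c_\gamma-\xi_r)\ \text{ on }G\times G,\qquad E[X^2;\,G\times G]\le(2+o(1))\,z_r^2\Lambda. \tag{10}$$

The first inequality also holds with the types exchanged. There are two cases.

*Case $a>\bar\theta$.* Here $c(b,\gamma)$ is bounded away from zero. Also $Y_\gamma=\log c(b,\gamma)$ ranges over an interval of bounded length, by (A1). So (10) gives $X\ge|Y_\gamma-Y_{\gamma'}|-o(1)$ on $G\times G$. Hence

$$E[X^2;G\times G]\ge2\operatorname{Var}Y-o(1)\ge2W^+-o(1).$$

*Case $a=\bar\theta$.* Pass to a subsequence along which almost every type is eventually in $G$. Put $Y_\gamma=\log c(\bar\theta,\gamma)\in[-\infty,\infty)$. By (A2), $Y_\gamma$ is finite with positive probability. Whenever it is finite, (10) gives $\liminf X\ge Y_\gamma-Y_{\gamma'}$.

Since $z_r^2\Lambda$ is bounded, Fatou's lemma shows that $Y$ is almost surely finite and square integrable, and that

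$$\liminf E[X^2;G\times G]\ge2\operatorname{Var}Y.$$

As $a'\downarrow\bar\theta$, we have $\log c(a',\gamma)\to Y_\gamma$ in $L^2$ by dominated convergence. So $\operatorname{Var}Y\ge W^+$.

In both cases $\liminf z_r^2\Lambda\ge W^+$, and $z_r^2\sim4\log r$. For nonincreasing rules, apply the same argument to $-c$, with $b\to a\in[-\infty,\underline\theta]$.

**Step 4: Rules that attain the bounds.** Each rule below is concave, so best responses are unique and determined by (1). Its intercept $m$ does not affect incentives, and I set $m=E\beta_\gamma$. Write $\beta_\gamma=a+\sigma u_\gamma$.

*The parabola.* Let $a$ attain $V$, let $\lambda=(2V)^{1/4}r^{-1/2}$, and take

$$\delta(x)=m+\frac{\sigma\lambda}{2}\Big(1-\frac{(x-a)^2}{\sigma^2}\Big).$$

Condition (1) reads $-r\lambda u=c(a+\sigma u,\gamma)$. So $u_\gamma=-c(a,\gamma)/(r\lambda)+O(1/r)$, uniformly in $\gamma$. Up to a term of $L^2$ norm $O(1/r)$,

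$$\frac{\delta(x)-\beta_\gamma}{\sigma}=-(u_\gamma-Eu_\gamma)+\frac\lambda2(1-Z^2).$$

Therefore

$$\Lambda=\frac{V}{(r\lambda)^2}+\frac{\lambda^2}{2}+o(1/r)=\frac{\sqrt{2V}+o(1)}{r}.$$

*The hinge.* Fix $a>\bar\theta$. Let $\zeta=2\sqrt{\log r}-1$ and $J=1/(r\Phi(-\zeta))$. Take the nondecreasing rule

$$\delta(x)=m-J\,(a-\sigma\zeta-x)_+.$$

Condition (1) reads

$$\Phi(-\zeta-u)/\Phi(-\zeta)=c(a+\sigma u,\gamma).$$

The left side decreases in $u$. At $u=w/\zeta$ it tends to $e^{-w}$, uniformly for bounded $w$. The right side increases in $u$, and $c(a,\gamma)$ lies in a compact subset of $(0,\infty)$. So $\zeta u_\gamma=-\log c(a,\gamma)+o(1)$, uniformly in $\gamma$. Now

$$\frac{\delta(x)-\beta_\gamma}{\sigma}=-(u_\gamma-Eu_\gamma)-J(-\zeta-u_\gamma-Z)_+.$$

The last term has second moment

$$O\big(J^2\Phi(-\zeta)\big)=O\big(1/(r^2\Phi(-\zeta))\big)=O(\zeta e^{-\zeta})=o(\zeta^{-2}).$$

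Hence $\zeta^2\Lambda\to\operatorname{Var}\log c(a,\gamma)$. Taking the infimum over $a$ gives the upper bound on $L^+$. The rule $m-J(x-a-\sigma\zeta)_+$, with $a<\underline\theta$, does the same for $L^-$. This completes (i).

**Step 5: Bounded stakes.** The rule $\delta(x)=x$ has error $\sigma^2$. Given (i), it remains to show that $\Lambda$ is bounded away from zero when $r\le R$, for each fixed $R$.

Suppose instead that $\Lambda\to0$ along a sequence, and define $\varepsilon$ and $G$ as in Step 1. On $G$ we have $|\beta_\gamma-\theta_\gamma|\le r\varepsilon/k_-$ and $|S(\beta_\gamma)-\beta_\gamma|\le\sigma\varepsilon$.

Let $M$ bound the density of $\theta_\gamma$. Put $h=\eta\max(r,\sigma)$, where $\eta>0$ is a small constant, and cut the line into cells of length $h$. Once $\Pr(G)\ge1/2$, the natural behaviors of types in $G$ meet at least $1/(2Mh)$ cells.

Choose one type in $G$ from every second occupied cell. This gives at least $1/(4Mh)\ge2$ natural behaviors in $[-\Theta,\Theta]$, spaced at least $h$ apart. Two of them therefore differ by an amount in $[h,Ah]$, where $A=16M\Theta$.

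The corresponding choices $\beta<\beta'$ eventually satisfy $h/2\le\beta'-\beta\le2Ah$. Their biases are $o(h)$, so

$$\frac{S(\beta')-S(\beta)}{\beta'-\beta}\to1.$$

If $r\ge\sigma$, the type choosing $\beta$ does not prefer $\beta'$, so this ratio is at most $\varepsilon+2k_+A\eta$. If $r<\sigma$ and $2A\eta\le1$, then (3) bounds the ratio by $K\varepsilon$. For small $\eta$, both cases give a contradiction. $\Box$

The equality case of Step 2 describes every asymptotically optimal rule.

**Corollary 3.** *Suppose $V$ is attained at a unique point $a^*$, and let $\lambda=(2V)^{1/4}r^{-1/2}$. Along any sequence of rules with $r\to\infty$ and error $(1+o(1))L^*$, there are constants $m\to a^*$ such that*

$$\delta(x)=m+\frac{\sigma\lambda}{2}\Big(1-\frac{(x-m)^2}{\sigma^2}\Big)+o_P(\sigma\lambda),$$

$$\beta_\gamma=m-\sigma\,\frac{c(a^*,\gamma)-E\,c(a^*,\gamma)}{r\lambda}+o_P(\sigma\lambda).$$

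*Here $o_P(\sigma\lambda)$ denotes a term whose ratio to $\sigma\lambda$ tends to zero in probability.*

*Proof.* Take $m=S(b)=b+\sigma B(b)$. It suffices to argue along the subsequences of Step 2. Equality in (8) forces

$$a=a^*,\qquad t^4=2V,\qquad s=\frac{y_0-E\,c(a^*,\gamma)}{t},\qquad rE[S'^2+\rho;G]\to0.$$

The formula for $\beta_\gamma$ follows from the limit of $U_\gamma$. The orthogonal expansion behind (2) gives

$$\delta(x)=S(\beta_\gamma)+\tfrac12\sigma^2S''(\beta_\gamma)(Z^2-1)+o_P(\sigma\lambda).$$

On $G$, inequality (4) gives $S(\beta_\gamma)=m+o(\sigma\lambda)$, and Step 2 gives $\sigma S''(\beta_\gamma)=-(1+o(1))\lambda$. Finally, $(x-m)/\sigma-Z\to0$ in probability. $\Box$

To leading order, the score depends only on the noise and the behavior depends only on the type. The two are thus asymptotically independent. About half of all signals land on the falling side of the parabola, where better evidence earns a worse score.

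### Example of an optimal rule that eliminates a behavior

Let $\beta$ be the level of some worthwhile activity, with net cost $k\beta^2/2-g\beta$. Suppose $g$ and $k$ are independent, nonconstant, and supported in a compact subset of $(0,\infty)$. Without scoring, everyone chooses the positive level $g/k$.

Since $\operatorname{Var}c(a,\gamma)=a^2\operatorname{Var}k+\operatorname{Var}g$, we get $V=\operatorname{Var}g$ and $a^*=0$. So every asymptotically optimal rule drives the activity to zero in probability, although $D$ has no preference against it.

For $a>\bar\theta$,

$$E[\log c(a,\gamma)\mid k]=\log k+E[\log(a-g/k)\mid k].$$

Both terms increase in $k$, so $\operatorname{Var}\log c(a,\gamma)\ge\operatorname{Var}\log k$. Equality is approached as $a\to\infty$. Hence

$$L^*\sim\frac{\sigma^2\sqrt{2\operatorname{Var}g}}{r},\qquad L^+\sim\frac{\sigma^2\operatorname{Var}\log k}{4\log r}.$$

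For a numerical instance, let $g$ and $k$ be uniform on $\{1,2\}$, with $\sigma=1$ and $r=50$. The rule $\delta(x)=m-0.06x^2$ induces $\beta=g/(k+6)$. Mean activity falls from $1.125$ to $0.201$, and its variance falls from $0.297$ to $0.0047$. With the best intercept the error is $0.0128$, close to the leading-order value $0.0141$ for $L^*$. The score is negatively correlated with behavior, as in Penn's example.

Differences in responsiveness are essential to the gap. Suppose $k$ is common to all types, so that (A2) fails. Take the increasing rule

$$\delta(x)=m-\sigma r^{-1/2}e^{-(x-a)/\sigma-1/2},\qquad a=\sqrt r/k.$$

Condition (1) becomes $e^{-u}=1+k(\sigma u-\theta_\gamma)/\sqrt r$. So $u_\gamma=O(r^{-1/2})$, and with $m=E\beta_\gamma$ this monotone rule has error $O(\sigma^2/r)$.

### More general algorithms and signals

Call a rule *Bayes* if $\delta(x)=E[\beta_\gamma\mid x]$ under the behavior it induces. These are the fixed points of unrestricted retraining. Call it *calibrated* if $E[\beta_\gamma\mid\delta(x)]=\delta(x)$.

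**Corollary 4.** *Fix $\sigma$ and let $r\to\infty$. Affine rules have error bounded away from zero. Bayes rules have error at least $(W^+-o(1))\sigma^2/(4\log r)$. Some exactly calibrated two-cut rule has error $O(r^{-1/2})$.*

*Proof.* For an affine rule, $S'$ is constant. If $\Lambda\to0$, then (1) gives $c(b,\gamma)-y=o(1)$ on $G$, contradicting (6). Bayes rules are nondecreasing by the monotone likelihood ratio property, so Theorem 2 applies to them.

For the last claim, fix $a>\bar\theta$ and $I=[a-\sigma,a+\sigma]$. Consider $\delta=m+J\mathbf 1_I$ with $J>0$. Put $w=rJ$ and $\Pi(\beta)=\Pr(\beta+\sigma Z\in I)$. The function $\Pi$ decreases strictly in $|\beta-a|$, and $\Pi''(a)<0$.

Any best response satisfies

$$w\big(\Pi(a)-\Pi(\beta_\gamma)\big)\le C(a,\gamma)-C(\theta_\gamma,\gamma)\le K.$$

For large $w$ it therefore lies in a neighborhood of $a$ where $\Pi$ is strictly concave. It is then unique and continuous in $w$, and

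$$\beta_\gamma=a+\frac{c(a,\gamma)}{w\,\Pi''(a)}+O(w^{-2}).$$

By (A2), $\operatorname{Var}\beta_\gamma\asymp w^{-2}$. Also $\Pi'(\beta_\gamma)=c(\beta_\gamma,\gamma)/w$ is positive and of order $1/w$. By concavity, the same holds for $\Pi'$ between any two chosen behaviors. With $\pi=\Pr(x\in I)\to\Pi(a)\in(0,1)$, we obtain

$$\Delta(w):=E[\beta_\gamma\mid x\in I]-E[\beta_\gamma\mid x\notin I]=\frac{\operatorname{Cov}(\beta_\gamma,\Pi(\beta_\gamma))}{\pi(1-\pi)}\asymp w^{-3}.$$

Set $m=E[\beta_\gamma\mid x\notin I]$. The rule is calibrated exactly when $J=\Delta(w)$, that is, when $r=w/\Delta(w)$. The right side is continuous and of order $w^4$. So every large $r$ has a solution with $w\asymp r^{1/4}$. A calibrated rule has error at most $\operatorname{Var}\beta_\gamma$, which here is $O(r^{-1/2})$. $\Box$

Now let $Z$ have mean zero and a positive, continuously differentiable, log-concave density $f$. For additive noise, log-concavity is the monotone likelihood ratio property. Suppose that for some $\alpha\in[0,1]$,

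$$|f'/f|\le K\big(1+\log(\max f/f)\big)^\alpha. \tag{11}$$

Logistic noise has $\alpha=0$, Gaussian noise has $\alpha=1/2$, and Gumbel noise has $\alpha=1$.

**Corollary 5.** *Under (A1), (A2) and (11), as $r\to\infty$, uniformly in $\sigma\in(0,1]$,*

$$L^*=O(\sigma^2/r),\qquad L^\pm=\Omega\big(\sigma^2/(\log r)^{2\alpha}\big).$$

*With logistic noise, in particular, the error of monotone rules does not vanish as the stakes grow.*

*Proof.* The parabola induces the same behavior as before, and $EZ^4<\infty$. This gives the upper bound.

For a monotone rule, Tonelli's theorem gives $|S'(\beta+\sigma u)|=\int f(z-u)\,\mu(dz)$. This is continuous in $u$ by dominated convergence, since $f$ is unimodal. Changing variables to $f(z)$ on each side of the mode, (11) shows that

$$\int\frac{f'^2}{f}<\infty,\qquad \int_{f\le2r^{-3}}\frac{f'^2}{f}=O(r^{-3}\log r).$$

The first bound gives $|S'|\le K\sqrt\ell$. So the first-order condition and Step 1 remain valid.

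Let $\Psi=K(\log r)^\alpha$ bound $|f'/f|$ on $\{f\ge r^{-4}\}$. If $f(z)>r^{-3}$, $|u|\le1/\Psi$ and $r\ge e$, then $f(z-u)\ge e^{-\Psi|u|}f(z)$. Repeat the proof of (9) with $\omega=\min\{f,(2r^{-3}-f)_+\}$, using the second bound above. For $\ell(\beta)\le1$ and $|u|\le1/\Psi$, this gives

$$r|S'(\beta+\sigma u)|\ge e^{-\Psi|u|}\big(r|S'(\beta)|-o(1)\big).$$

Suppose $\Psi^2\Lambda\to0$ along a sequence. In Step 1, choose $\varepsilon=o(1/\Psi)$. Apply the last inequality in both directions between $b$ and $\beta_\gamma$. Since $S'$ has constant sign, we get $c(b,\gamma)-y=o(1+|b|)$ on $G$. This contradicts (6). $\Box$

## 2 Conclusion

When behavior comes in degrees and people differ in responsiveness, the conflict that Penn identified is unbounded. At high stakes, an accuracy-maximizing algorithm selects one behavior and penalizes evidence of departing from it in either direction. It selects the behavior at which people are easiest to hold together, whether or not that behavior is desirable. With two behaviors, both possible targets are extremes, which helps explain why a threshold of one sign or the other is enough.

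The results also separate two safeguards. Calibration does not stop an algorithm from producing conformity at a polynomial rate. Monotonicity slows conformity to a logarithmic rate, and an increasing rule never pushes anyone below her natural behavior. The accuracy given up by requiring monotonicity is accuracy that would have come from changing people.

The analysis has limits. The sharp constants are high-stakes limits, and the logarithmic one may be approached slowly. Behavior is one-dimensional and has no ceiling at which a monotone rule could collect the population. I have not determined the exact rate for calibrated rules.
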